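# A short convergence proof for inexact Newton regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Lechleiter and Rieder proved that the inexact Newton regularizations of type REGINN converge strongly as the noise level tends to zero. Their theorem assumes a tangential cone condition, a locally unique solution, suitable tolerances, and a stable, error-reducing inner scheme. We give a short, self-contained proof of this theorem. It combines one telescoping estimate for the noisy iterates with the pigeonhole principle and needs no convergence theorem for exact data. The argument also shows that the stability assumption can be dropped if the Fréchet derivatives are compact.

**Mathematics Subject Classification (2020)** 65J20 · 65J22

## 1 Introduction

Since the work of Hanke, Neubauer and Scherzer [5], convergence proofs for iterative regularizations of nonlinear ill-posed problems have usually had three stages. One proves convergence for exact data, then continuity of each iterate in the data, and finally joins the two results, treating bounded and unbounded stopping indices separately. See [2] for a recent instance.

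Inexact Newton methods fit this pattern badly, since the number of inner iterations can jump under small changes of the data. Building on Hanke [3,4], Lechleiter and Rieder [6] overcame the difficulty for a whole class of inner schemes. They construct a tree of exact-data iterates, show that the noisy iterates cluster at its nodes, and prove that its branches converge uniformly. Their theory is carried to Banach spaces in [8]. The most economical variant known to us is that of Leitão, Margotti and Svaiter [7] for a Levenberg–Marquardt method. There a class of "noiseless sequences" is shown to converge, and limits of noisy iterates are shown to belong to this class.

In this note we prove the main theorem of [6] by estimating the noisy iterates directly. The estimate says that a run cannot move far unless its error drops by a corresponding amount. It does not involve the noise level, so it holds for all limits of iterates, and these limits need not be described any further.

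We first recall the method, introduced under the name REGINN in [9]. Let $F\colon \mathsf D(F)\subset X\to Y$ be a continuously Fréchet differentiable map between real Hilbert spaces. Instead of $y=F(x^+)$ we are given $y^\delta$ with $\|y-y^\delta\|\le\delta$. An initial guess $x_0$, a number $R>0$ and tolerances $\mu_n\in\,]0,1[$ are fixed. For the current iterate $x_n$ write

$$A_n=F'(x_n),\qquad b_n=y^\delta-F(x_n),\qquad e_n=x^+-x_n .$$

If $\|b_n\|\le R\delta$, the method stops and $N(\delta):=n$. Otherwise an inner scheme, applied to $A_ns=b_n$, produces $s_{n,0}=0,\ s_{n,1},\ s_{n,2},\dots$, and

$$x_{n+1}=x_n+s_{n,m_n},\qquad m_n=\min\{m\ge1:\ \|b_n-A_ns_{n,m}\|<\mu_n\|b_n\|\}. \tag{1.1}$$

Section 2 treats a single Newton step. Section 3 contains the convergence theorem, its proof, and two corollaries. The whole proof consists of Lemma 2.1, Lemma 3.3 and the argument in Sect. 3.2, and it relies on no result from the literature. The appendix shows that the stability assumption cannot be omitted in general.

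## 2 Analysis of a single Newton step

Let $B=B_r(x^+)\subset\mathsf D(F)$ be a ball about $x^+$, and put $E(v,w)=F(v)-F(w)-F'(w)(v-w)$. We assume the following form of the tangential cone condition [10]: for some $0\le L<1$,

$$\|E(v,w)\|\le L\,\|F'(w)(v-w)\|\qquad\text{for all } v,w\in B. \tag{2.1}$$

The triangle inequality then gives

$$(1-L)\,\|F'(w)(v-w)\|\le\|F(v)-F(w)\|. \tag{2.2}$$

The inner scheme is described by constants $\Theta\ge1$, $C_{\mathrm M}>0$ and a nondecreasing function $\Psi\colon\mathbb R\to\mathbb R$ with $\Psi(t)\ge t$ on $[0,1]$. In every step taken from a point of $B$, with noisy or exact data, it has to satisfy

$$\lim_{m\to\infty}A_ns_{n,m}=P_{\overline{\mathsf R(A_n)}}\,b_n,\qquad \|A_ns_{n,m}\|\le\Theta\|b_n\|\quad\text{for all } m, \tag{2.3}$$

where $P$ denotes orthogonal projection. For $m=1,\dots,m_n$ we further require

$$s_{n,m}=s_{n,m-1}+A_n^*v_{n,m-1}\qquad\text{with some } v_{n,m-1}\in Y \tag{2.4}$$

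and, provided that $\gamma_n:=\|b_n-A_ne_n\|/\|b_n\|<1$,

$$\|s_{n,m}-e_n\|^2-\|s_{n,m-1}-e_n\|^2<C_{\mathrm M}\|b_n\|\,\|v_{n,m-1}\|\left(\Psi(\gamma_n)-\frac{\|b_n-A_ns_{n,m-1}\|}{\|b_n\|}\right). \tag{2.5}$$

Examples are the Landweber, steepest descent, implicit and conjugate gradient iterations, see [6].

Finally, the parameters are chosen such that, for some $\underline\mu$ and some $\Lambda<1$,

$$\Psi(\gamma)<\underline\mu\le\mu_n\le\Lambda-\Theta L\quad\text{for all } n,\qquad\text{where }\ \gamma:=\frac{1/R+L}{1-L}. \tag{2.6}$$

Since $\Psi(\gamma)<1\le\Psi(1)$, we have $\gamma<1$ and hence $\gamma\le\Psi(\gamma)<\mu_n$. We set $c:=C_{\mathrm M}(\underline\mu-\Psi(\gamma))>0$.

The computations in the next lemma are essentially those in the proofs of [6, Theorem 3.1 and Lemma 3.8].

**Lemma 2.1** *Assume (2.1) and (2.3)–(2.6). Let $\delta\ge0$ and let $x_n$ be any point of $B$ with $\|b_n\|>R\delta$. Then $m_n$ is finite, $x_{n+1}\in B$, and there is a $v_n\in Y$ such that*

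$$x_{n+1}-x_n=A_n^*v_n,\qquad c\,\|v_n\|\,\|b_n\|<\|e_n\|^2-\|e_{n+1}\|^2. \tag{2.7}$$

*Moreover,*

$$\|b_{n+1}\|\le\Lambda\|b_n\|. \tag{2.8}$$

*Proof* From $b_n-A_ne_n=y^\delta-y+E(x^+,x_n)$ and (2.1) we get

$$\|b_n-A_ne_n\|\le\delta+L\|A_ne_n\|\le(1/R+L)\|b_n\|+L\|b_n-A_ne_n\|,$$

that is, $\gamma_n\le\gamma$. By (2.3), $\|b_n-A_ns_{n,m}\|$ tends to the distance from $b_n$ to $\mathsf R(A_n)$. This distance is at most $\gamma_n\|b_n\|<\mu_n\|b_n\|$, so $m_n$ is finite.

For $1\le m\le m_n$ we have $\|b_n-A_ns_{n,m-1}\|\ge\mu_n\|b_n\|$. Hence the right-hand side of (2.5) is at most $-c\,\|b_n\|\,\|v_{n,m-1}\|$. Summing over $m$ gives (2.7) with $v_n=\sum_{m=1}^{m_n}v_{n,m-1}$. In particular $\|e_{n+1}\|<\|e_n\|$, so $x_{n+1}\in B$.

Finally, $b_{n+1}=(b_n-A_ns_{n,m_n})-E(x_{n+1},x_n)$. By (1.1), (2.1) and (2.3), its norm is at most $(\mu_n+L\Theta)\|b_n\|\le\Lambda\|b_n\|$. □

## 3 Local convergence

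We now let $\delta$ vary and indicate it by a superscript where necessary. One more hypothesis is needed. For $\xi\in B$ with $F(\xi)\ne y$, let $s_{n,m}(\xi)$ and $m_n(\xi)$ be the inner iterates and the inner stopping index when step $n$ is taken from $\xi$ with the data $y$. By Lemma 2.1, $m_n(\xi)$ is finite. The inner scheme is called *stable* if, for such $\xi$ and fixed $n$,

$$\delta_j\to0,\quad x_n^{\delta_j}\to\xi\qquad\Longrightarrow\qquad s_{n,m}^{\delta_j}\to s_{n,m}(\xi)\quad\text{for each } m\le m_n(\xi). \tag{3.1}$$

**Theorem 3.1** (Lechleiter and Rieder [6, Theorem 3.7]) *Assume (2.1), (2.3)–(2.6) and (3.1). Let $x_0\in B$, and suppose that $F(x)=y$ has no solution in $B$ other than $x^+$. Then REGINN is well defined and terminates for every $\delta>0$, and*

$$\lim_{\delta\to0}\|x^+-x^\delta_{N(\delta)}\|=0 .$$

*Remark 3.2* No hypothesis has been added. Our conditions (2.1), (2.3) and (2.4)–(2.5) are, in this order, (3.4), (2.2)–(2.3) and (3.2) of [6], and (2.6) is the parameter choice of [6, Theorem 3.7]. Condition (3.1) is [6, (3.12)] with the point of linearization made explicit, as it is applied in the proof of [6, Lemma 3.11]. We do not use conditions (2.1) and (2.7) of [6], nor the continuity of $\Psi$.

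### 3.1 Error decay controls displacement

The proof rests on the following estimate, whose constant is independent of $\delta$.

**Lemma 3.3** *Assume (2.1) and (2.3)–(2.6). Let $x_0\in B$ and $\delta>0$. Then REGINN is well defined and terminates, its iterates stay in $B$, and their errors decrease. With $K=4/(c(1-L))$ we have, for $0\le p\le l\le N(\delta)$,*

$$\|b_l\|\le\Lambda^l\|b_0\|\qquad\text{and}\qquad\|x_l-x_p\|^2\le K\big(\|e_p\|^2-\|e_l\|^2\big). \tag{3.2}$$

*Proof* Everything but the last inequality follows from Lemma 2.1 by induction. Let $p\le n<l$. By (2.2) and (2.8),

$$(1-L)\|A_n(x_l-x_n)\|\le\|b_n-b_l\|\le2\|b_n\|.$$

Together with (2.7) this yields

$$\begin{aligned}\|x_l-x_n\|^2-\|x_l-x_{n+1}\|^2&\le2\langle x_{n+1}-x_n,\,x_l-x_n\rangle=2\langle v_n,\,A_n(x_l-x_n)\rangle\\&\le\frac{4}{1-L}\|v_n\|\,\|b_n\|\le K\big(\|e_n\|^2-\|e_{n+1}\|^2\big).\end{aligned}$$

Now sum over $n=p,\dots,l-1$. Both sides telescope. □

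### 3.2 Convergence

*Proof of Theorem 3.1* Suppose that convergence fails. Then there are $\eta>0$ and runs with noise levels $\delta_j\to0$ whose final errors are all at least $\eta$. We mark the $j$th run by the superscript $j$ and call its stopping index $N_j$. Since errors decrease, all iterates of these runs lie in

$$S=\{x\in X:\ \eta\le\|x^+-x\|\le\|x^+-x_0\|\}.$$

This set is closed and contained in $B$, and it contains no solution of $F(x)=y$.

We choose infinite sets $J_0\supset J_1\supset\cdots$ of indices and points $\xi_n\in S$ such that

$$N_j\ge n\ \text{ for } j\in J_n,\qquad x_n^j\to\xi_n\ \text{ as } j\to\infty \text{ in } J_n. \tag{3.3}$$

Start with $J_0=\mathbb N$ and $\xi_0=x_0$, and let $J_n$ and $\xi_n$ be given. Along $J_n$ we have $A_n^j\to A:=F'(\xi_n)$ and $b_n^j\to b:=y-F(\xi_n)\neq0$. In particular, $N_j>n$ for large $j\in J_n$. For $M=m_n(\xi_n)$ we have the strict inequality

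$$\|b-As_{n,M}(\xi_n)\|<\mu_n\|b\|.$$

By (3.1) it also holds for $b_n^j$, $A_n^j$, $s_{n,M}^j$ when $j\in J_n$ is large, and then $m_n^j\le M$. So there are an $m\le M$ and an infinite set $J_{n+1}\subset J_n$ on which $N_j>n$ and $m_n^j=m$. Along this set, again by (3.1),

$$x^j_{n+1}=x_n^j+s^j_{n,m}\ \to\ \xi_n+s_{n,m}(\xi_n)=:\xi_{n+1},$$

and $\xi_{n+1}\in S$ because $S$ is closed.

Now fix $p\le l$ and let $j\to\infty$ in $J_l$. Then (3.2) becomes

$$\|y-F(\xi_l)\|\le\Lambda^l\|y-F(x_0)\|,\qquad\|\xi_l-\xi_p\|^2\le K\big(\|x^+-\xi_p\|^2-\|x^+-\xi_l\|^2\big).$$

By the second inequality the numbers $\|x^+-\xi_n\|^2$ are nonincreasing, hence convergent, and therefore $\{\xi_n\}$ is a Cauchy sequence. Its limit lies in $S$ and, by the first inequality, solves $F(x)=y$. This is a contradiction. □

*Remark 3.4* Several ingredients have predecessors. For $\delta=0$, an inequality like the second one in (3.2) occurs in the proof of [6, Lemma 3.8]. It is derived there, as in [5,7], by polarization and by splitting the mixed term $A_ne_l$. Telescoping the distance to $x_l$ avoids that term. The bound $m_n^j\le M$ is the first step in the proof of [6, Lemma 3.11], and nested subsequences are used in [7, Theorem 3.9].

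The remaining parts of those proofs are not needed here. In [6] these are the convergence theorem for exact data, the tree and the analysis of ties in the stopping rule (1.1), and the uniform convergence of the branches (Lemma 3.8, Definition 3.9, and Lemmas 3.11 and 3.12 there). In [7] they are the class of noiseless sequences, its convergence theorem, and the verification that the limits belong to it. No case distinction for $N(\delta)$ arises either, because no $\xi_n\in S$ is a solution.

### 3.3 Two corollaries

Stability served only to extract a convergent subsequence of $\{x^j_{n+1}\}_j$. For compact derivatives such a subsequence exists anyway. Clason and Nhu [1] used compactness in place of continuity in a related way for a nonsmooth Landweber iteration. Their limits, too, need not be exact-data iterates.

**Corollary 3.5** *If $F'(x)$ is compact for every $x\in B$, then Theorem 3.1 holds without assumption (3.1).*

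*Proof* Only the choice of $J_{n+1}$ changes. As before, $A_n^j\to A$ and $b_n^j\to b\ne0$ along $J_n$, and $N_j>n$ for large $j\in J_n$. For these $j$ the vectors $v_n^j$ are bounded, since $c\,\|v_n^j\|\,\|b_n^j\|\le r^2$ by (2.7). In

$$x^j_{n+1}=x_n^j+(A_n^j-A)^*v_n^j+A^*v_n^j$$

the first term tends to $\xi_n$ and the second to zero. The third has a convergent subsequence because $A^*$ is compact. □

The case of several solutions is mentioned without proof in [6, Remark 3.13]. We treat it under the assumption that (2.5) holds for each of them. This is true for the four schemes named in Sect. 2, as the estimates in [6, Appendix B] allow an arbitrary comparison element.

**Corollary 3.6** *Assume (2.1), (2.3)–(2.6), (3.1) and $x_0\in B$. For every solution $z\in B$ of $F(x)=y$, let (2.5) also hold with $e_n$ replaced by $z-x_n$, including in the definition of $\gamma_n$. If $\delta_j\to0$, then a subsequence of $\{x^{\delta_j}_{N(\delta_j)}\}$ converges strongly to a solution.*

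*Proof* The derivation of (2.7) applies to every solution $z\in B$, so $\|z-x_n^j\|$ decreases in $n$. Carry out the construction (3.3) with $\eta=0$. Either it reaches a solution $\xi_n$, and we stop, or it continues indefinitely and $\{\xi_n\}$ converges to a solution. In both cases $\inf_n\|z-\xi_n\|=0$ for some solution $z\in B$. For $j\in J_n$ we have $\|z-x^j_{N_j}\|\le\|z-x_n^j\|$, and therefore

$$\liminf_{j\to\infty}\|z-x^j_{N_j}\|\le\inf_n\|z-\xi_n\|=0.\qquad\square$$

## Appendix A: Stability cannot be omitted in general

We give an example that satisfies all hypotheses of Theorem 3.1 except (3.1) and for which convergence fails. Let $X=Y=\mathbb R\times\ell^2$, let $u_k$ be the unit vectors of $\ell^2$, and define $D$ by $Du_k=u_k/k$. With $\varepsilon=1/100$ put

$$F(t,z)=(t,\ Dz+\varepsilon tz),\qquad x^+=0,\qquad r=2,\qquad x_0=(1,0).$$

The only zero of $F$ is $x^+$. Since $E((t',z'),(t,z))=(0,\varepsilon(t'-t)(z'-z))$, condition (2.1) holds with $L=1/25$. Choose $\Psi(t)=2t$, $\Theta=2$, $C_{\mathrm M}=\varepsilon$, $R=25$, $\mu_n=\underline\mu=1/2$ and $\Lambda=3/5$. Then $\gamma=1/12$ and (2.6) holds.

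As inner scheme take the Landweber iteration, that is, $v_{n,m-1}=\omega\rho$ with $\rho=b_n-A_ns_{n,m-1}$ and $0<\omega<\|A_n\|^{-2}$. It satisfies (2.3) and (2.4). The left-hand side of (2.5) equals

$$2\omega\langle\rho,b_n-A_ne_n\rangle-2\omega\|\rho\|^2+\omega^2\|A_n^*\rho\|^2<\|v_{n,m-1}\|\big(2\gamma_n\|b_n\|-\|\rho\|\big).$$

The last bracket is negative for $m\le m_n$, so (2.5) holds with our $C_{\mathrm M}\le1$.

We alter this scheme only for the data $y^{\delta_k}=F(0,u_k/2)$, where $\delta_k=1/(2k)$ and $k\ge13$, and only in one inner iterate:

$$s_{0,1}:=(-1,\ u_k/2)=A_0^*v_{0,0},\qquad v_{0,0}=\Big(-1,\ \frac{u_k}{2(\varepsilon+1/k)}\Big).$$

Here $R\delta_k<1\le\|b_0\|\le1.04$ and $\|b_0-A_0s_{0,1}\|=\varepsilon/2$. Thus $m_0=1$, and (2.3) and (2.4) remain true. The left-hand side of (2.5) is now $-3/4$, while the right-hand side is at least $-\varepsilon\|b_0\|\,\|v_{0,0}\|>-0.54$. So (2.5) remains true as well.

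The next iterate $x_1=(0,u_k/2)$ fits the data exactly. Hence $N(\delta_k)=1$, and the final error equals $1/2$ for every $k\ge13$.
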